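\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of Connected Sublevel Sets in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen proved that the loss of a deep network with a wide first layer and shrinking later layers has connected and unbounded sublevel sets. We derive this theorem, with first-layer width $N+1$ for $N$ samples, from one elementary statement about sums of rank-one matrices, applied once per hidden layer. A short additional argument extends it to ReLU, sigmoid and tanh.
\end{abstract}

\section{Introduction}

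A single wide layer can make the training loss of a deep network topologically simple. For a convex loss, $N$ distinct samples and an activation such as Leaky-ReLU, \citet[Theorem~5.1]{N19} proved that all sublevel sets are connected and unbounded when the widths satisfy $n_1\geq 2N$ and $n_2>\dots>n_L$. \citet{N21} later lowered $2N$ to $N+1$.

Both proofs have two separate parts. The first makes the features of the wide layer linearly independent and aligns the first layers of two given networks. The second, which is much longer, treats the remaining layers as a network with linearly independent data. It constructs a right inverse of that network, repairs the rank of each weight matrix, and then uses the connectivity of the set of full rank rectangular matrices. This suggests a question:

\medskip
\emph{Do the wide layer and the shrinking layers need different arguments?}
\medskip

We show that they do not. If a layer of width $n$ has feature matrix $F$ with columns $f_j$, and outgoing weight matrix $W$ with rows $w_j^T$, then the next layer sees only
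\[
FW=\sum_{j=1}^n f_jw_j^T .
\]
The condition $n_1>N$ says that the vectors $f_j$ outnumber their dimension. The condition $n_l>n_{l+1}$ says the same of the vectors $w_j$. Up to transposition these are one condition. Consequently the neuron exchange that \citet{N21} uses for the first layer works in every layer, and the second part of the earlier proofs can be dropped.

Sections~\ref{sec:key} and~\ref{sec:main} contain the whole proof of the main theorem and rely on no outside result. Section~\ref{sec:valleys} recovers the theorems of \citet{N19} on independent data and on bad local valleys. Section~\ref{sec:ext} weakens the assumptions on the activation.

\section{Background}

The data matrix $X\in\RR^{N\times d}$ has distinct rows $x_1^T,\dots,x_N^T$. The network has widths $n_0=d,n_1,\dots,n_L=m$ and parameters $\theta=(W_l,b_l)_{l=1}^L$, where $W_l\in\RR^{n_{l-1}\times n_l}$ and $b_l\in\RR^{n_l}$. A continuous activation $\sigma:\RR\to\RR$ acts entrywise, and
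\[
F_0=X,\qquad Z_l=F_{l-1}W_l+\ones_Nb_l^T\quad(1\leq l\leq L),\qquad F_l=\sigma(Z_l)\quad(1\leq l<L).
\]
The output is $Z_L$. The loss is $\Phi(\theta)=\varphi(Z_L(\theta))$ for a convex $\varphi:\RR^{N\times m}\to\RR$, and $p^*=\inf\varphi$, which may be $-\infty$. The sets $\{\Phi\leq\alpha\}$ and $\{\Phi=\alpha\}$ are the sublevel sets and level sets of $\Phi$.

Throughout, \emph{connected} means non-empty and path-connected, and \emph{component} means path component. Products and continuous images of connected sets are connected. We use the two assumptions of \citet{N19}.

\begin{assumption}\label{ass:homeo}
$\sigma$ is a strictly monotonic map of $\RR$ onto $\RR$, and hence a homeomorphism.
\end{assumption}

\begin{assumption}\label{ass:indep}
The translates $\sigma(\cdot+a)$, $a\in\RR$, are linearly independent functions.
\end{assumption}

The original form of Assumption~\ref{ass:indep} forbids an identity $\sigma(x)=\sum_i\lambda_i\sigma(x-a_i)$ with non-zero $\lambda_i$ and distinct non-zero $a_i$. The two forms are equivalent, since a linear relation among translates can be solved for one term and then shifted.

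\section{Key Result: One Spare Neuron Preserves Connectivity}\label{sec:key}

Let $g:\RR^s\to\RR^r$ be continuous. For tuples $U=(u_1,\dots,u_n)$ in $\RR^s$ and $V=(v_1,\dots,v_n)$ in $\RR^p$, put
\[
M(U,V)=\sum_{j=1}^n g(u_j)\,v_j^T\in\RR^{r\times p}.
\]

\begin{theorem}\label{thm:key}
Suppose that the values of $g$ span $\RR^r$ and that $n>r$. If $C\subseteq\RR^{r\times p}\times\RR^q$ is connected, then so is
\[
D=\{(U,V,y)\mid (M(U,V),y)\in C\}.
\]
\end{theorem}

The variable $y$ will hold the parameters of the higher layers. The condition $n>r$ cannot be relaxed to $n\geq r$, as the hyperbola $uv=1$ shows. The proof uses one kind of move. Call an index $j$ \emph{redundant} if $g(u_j)$ lies in the span of the vectors $g(u_i)$ with $i\neq j$.

\begin{lemma}\label{lem:move}
If $j$ is redundant, then there is a path starting at $(U,V)$ that takes $u_j$ to any prescribed value, and on which $M$ and all other $u_i$ stay fixed.
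\end{lemma}

\begin{proof}
Write $g(u_j)=\sum_{i\neq j}c_i\,g(u_i)$. For $t\in[0,1]$, replace $v_j$ by $(1-t)v_j$ and every other $v_i$ by $v_i+tc_iv_j$. This does not change $M$. At $t=1$ the $j$-th vector of $V$ is zero, so $u_j$ can now move along any segment without changing $M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:key}}

Choose $e_1,\dots,e_r\in\RR^s$ such that $G=[g(e_1),\dots,g(e_r)]$ is invertible. Let $D_k$ be the set of points of $D$ with $u_i=e_i$ for all $i\leq k$, so that $D=D_0\supseteq\dots\supseteq D_r$. The following two steps prove the theorem.

\medskip\noindent\underline{Step 1: $D_r$ is connected.}
When $u_i=e_i$ for all $i\leq r$, the equation $M(U,V)=A$ is equivalent to
\[
[v_1,\dots,v_r]^T=G^{-1}\Big(A-\sum_{j>r}g(u_j)\,v_j^T\Big).
\]
So $D_r$ is parameterized by $(A,y)\in C$ and the unconstrained pairs $(u_j,v_j)_{j>r}$. That is, $D_r$ is a continuous image of $C\times(\RR^s\times\RR^p)^{n-r}$.

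\medskip\noindent\underline{Step 2: For $1\leq k\leq r$, every point of $D_{k-1}$ is joined to $D_k$ by a path in $D$.}
Since $n>r$, some $g(u_j)$ lies in the span of $g(u_1),\dots,g(u_{j-1})$. The first $k-1$ vectors $g(u_i)$ are independent, so $j\geq k$. If $j>k$, use Lemma~\ref{lem:move} to move $u_j$ to $u_k$. In either case $k$ is now redundant, and Lemma~\ref{lem:move} moves $u_k$ to $e_k$. Neither move changes $M$, $y$ or $u_1,\dots,u_{k-1}$.\qed

\section{A Wide First Layer Gives Connected Sublevel Sets}\label{sec:main}

We now prove the main theorem. Since $2N\geq N+1$, it contains Theorem~5.1 of \citet{N19}.

\begin{theorem}\label{thm:main}
Suppose that $\sigma$ satisfies Assumptions~\ref{ass:homeo} and~\ref{ass:indep}, and that $L\geq2$, $n_1\geq N+1$ and $n_2>\dots>n_L$. Then:
\begin{enumerate}
\item $Z_L^{-1}(K)$ is connected for every connected $K\subseteq\RR^{N\times m}$. In particular, all non-empty sublevel sets of $\Phi$ are connected.
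\item All components of all level sets of $\Phi$ are unbounded.
\end{enumerate}
\end{theorem}

We pull $K$ back through the network one layer at a time. The output is determined by the product $F_{l-1}W_l$ and the parameters that follow it, namely $y_l=(b_l,W_{l+1},b_{l+1},\dots,W_L,b_L)$. Replace this product by a free matrix $A\in\RR^{N\times n_l}$, and let $C_l$ be the set of pairs $(A,y_l)$ whose output lies in $K$. Explicitly,
\begin{align*}
C_L&=\{(A,b)\mid A+\ones_Nb^T\in K\},\\
C_l&=\{(A,b,W,y)\mid (\sigma(A+\ones_Nb^T)\,W,\;y)\in C_{l+1}\}\qquad(1\leq l<L).
\end{align*}
For every $l\in[1,L]$ we then have
\begin{equation}\label{eq:cut}
Z_L^{-1}(K)=\{\theta\mid (F_{l-1}(\theta)\,W_l,\;y_l)\in C_l\}.
\end{equation}

\begin{lemma}\label{lem:pyramid}
Under Assumption~\ref{ass:homeo}, if $K$ is connected and $n_k>\dots>n_L$, then $C_k$ is connected.
\end{lemma}

\begin{proof}
The set $C_L$ is homeomorphic to $K\times\RR^m$. Let $k\leq l<L$, suppose that $C_{l+1}$ is connected, and put
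\begin{equation}\label{eq:P}
P=\{(F,W,y)\mid F\in\RR^{N\times n_l},\ W\in\RR^{n_l\times n_{l+1}},\ (FW,y)\in C_{l+1}\}.
\end{equation}
If $F$ has columns $f_j$ and $W$ has rows $w_j^T$, then $(FW)^T=\sum_{j=1}^{n_l}w_jf_j^T$. Apply Theorem~\ref{thm:key} with $g$ the identity of $\RR^{n_{l+1}}$, $u_j=w_j$, $v_j=f_j$ and $C=\{(A^T,y)\mid(A,y)\in C_{l+1}\}$. As $n_l>n_{l+1}$, it shows that $P$ is connected. The change of variables $F=\sigma(A+\ones_Nb^T)$, with $b$ kept as a coordinate, is a homeomorphism from $C_l$ to $P\times\RR^{n_l}$. So $C_l$ is connected, and the lemma follows by downward induction.
\end{proof}

\begin{lemma}\label{lem:span}
Under Assumption~\ref{ass:indep}, the values of $g(w,\beta)=\sigma(Xw+\beta\ones_N)$, for $(w,\beta)\in\RR^d\times\RR$, span $\RR^N$.
\end{lemma}

\begin{proof}
Choose $w$ outside the hyperplanes $(x_i-x_j)^\perp$, $i\neq j$, so that the numbers $a_i=x_i^Tw$ are distinct. If $c\in\RR^N$ is orthogonal to all values of $g$, then $\sum_ic_i\,\sigma(\beta+a_i)=0$ for all $\beta$, and so $c=0$.
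\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\textit{1.} Let $u_j$ consist of the $j$-th column of $W_1$ and the $j$-th entry of $b_1$, and let $v_j^T$ be the $j$-th row of $W_2$. Then $\theta=(U,V,y_2)$, and $F_1W_2=M(U,V)$ for the map $g$ of Lemma~\ref{lem:span}. By \eqref{eq:cut} with $l=2$, the set $Z_L^{-1}(K)$ is the set $D$ of Theorem~\ref{thm:key} for $C=C_2$. Since $n_1>N$ and $C_2$ is connected by Lemma~\ref{lem:pyramid}, $D$ is connected. For a sublevel set, take the convex set $K=\{\varphi\leq\alpha\}$.

\medskip\noindent
\textit{2.} Fix any $\theta$. Since $n_1>N$, there is a non-zero $E\in\RR^{n_1\times n_2}$ with $F_1E=0$. Replacing $W_2$ by $W_2+tE$, $t\in\RR$, gives a line through $\theta$ on which $\Phi$ is constant.\qed

\section{The Same Lemmas Rule Out Bad Local Valleys}\label{sec:valleys}

The case of linearly independent data \citep[Theorem~3.2]{N19} was the foundation of the earlier proofs. We did not need it above, but it follows from Lemma~\ref{lem:pyramid}.

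\begin{theorem}\label{thm:indep}
Suppose that $\sigma$ satisfies Assumption~\ref{ass:homeo}, $\rank X=N$ and $n_1>\dots>n_L$. Then $Z_L^{-1}(K)$ is connected for every connected $K$. In particular, $Z_L$ is surjective, $\inf\Phi=p^*$, and all non-empty sublevel sets of $\Phi$ are connected. If $L\geq2$, all components of all level sets of $\Phi$ are unbounded.
\end{theorem}

\begin{proof}
The linear map $W_1\mapsto XW_1$ is surjective. By \eqref{eq:cut} with $l=1$, the set $Z_L^{-1}(K)$ is homeomorphic to the product of the kernel of this map with $C_1$, so it is connected by Lemma~\ref{lem:pyramid}. Taking $K$ to be a point shows that $Z_L$ is surjective.

Now let $L\geq2$ and fix $\theta$. Since $n_1>n_2$, there is a non-zero $E\in\RR^{N\times n_1}$ with $EW_2=0$. With $X^\dagger$ a right inverse of $X$, replace $W_1$ by
\[
W_1+X^\dagger\big(\sigma^{-1}(F_1+tE)-Z_1\big),\qquad t\geq0.
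\]
This curve starts at $\theta$, and its first-layer features are $F_1+tE$. Hence $\Phi$ is constant on it. The features are unbounded and depend continuously on the parameters, so the curve is unbounded.
\end{proof}

A \emph{local valley} is a component of a set $\{\Phi<\alpha\}$. It is \emph{bad} if the infimum of $\Phi$ on it exceeds $p^*$. The next result is Theorem~4.2 of \citet{N19}, and we follow the reduction used there.

\begin{theorem}\label{thm:valleys}
Suppose that $\sigma$ satisfies Assumptions~\ref{ass:homeo} and~\ref{ass:indep}, and that $n_k\geq N$ and $n_{k+1}>\dots>n_L$ for some $k\in[1,L-1]$. Then no local valley is bad. If $k\leq L-2$, all local valleys are unbounded.
\end{theorem}

\begin{proof}
Let $Q$ be a component of $\{\Phi<\alpha\}$. It is open because $\Phi$ is continuous. If $F_{l-1}$ has distinct rows, then so does $F_l$ whenever $W_l$ avoids finitely many proper subspaces. By perturbing $W_1,\dots,W_{k-1}$ in turn, we find a point of $Q$ at which $F_{k-1}$ has distinct rows.

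By Lemma~\ref{lem:span}, the values of $g(w,\beta)=\sigma(F_{k-1}w+\beta\ones_N)$ span $\RR^N$. As long as $\rank F_k<N\leq n_k$, some column of $F_k$ is redundant. Lemma~\ref{lem:move} replaces it by a value of $g$ outside the column space, which raises the rank and keeps $F_kW_{k+1}$ fixed. We thus reach a point of $Q$ with $\rank F_k=N$.

Freeze the first $k$ layers, and apply Theorem~\ref{thm:indep} to the other $L-k$ layers with data $F_k$ and $K=\{\varphi<\alpha\}$. The resulting preimage of $K$ is connected and contains our point, so it lies in $Q$. Its outputs fill $K$, whence $\inf_Q\Phi=p^*$. If $L-k\geq2$, it is also unbounded.
\end{proof}

\section{Extension to Non-Invertible and Bounded Activations}\label{sec:ext}

Each assumption on $\sigma$ entered the proof of Theorem~\ref{thm:main} at exactly one place, and both can be weakened.

\begin{theorem}\label{thm:ext}
Let $\sigma$ be continuous, monotonic and not a polynomial, and put $I=\sigma(\RR)$. Suppose that some continuous $\tau:I\to\RR$ satisfies $\sigma\circ\tau=\mathrm{id}_I$. If $L\geq2$, $n_1\geq N+1$ and $n_2>\dots>n_L$, then both conclusions of Theorem~\ref{thm:main} hold.
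\end{theorem}

This covers ReLU, with $\tau(x)=x$, as well as ELU, softplus, sigmoid and tanh. For activations that violate Assumption~\ref{ass:homeo}, \citet[Theorem~6.1]{N19} obtains connectivity when \emph{every} hidden layer has width at least $2N$. That result does not require decreasing widths, so neither theorem contains the other.

\begin{proof}
We use the theorem of \citet{LLPS93}: if $\sigma$ is continuous and not a polynomial, then linear combinations of the functions $x\mapsto\sigma(x^Tw+\beta)$ approximate every continuous function on $\RR^d$ uniformly on compact sets. Restricting to the samples, the span in Lemma~\ref{lem:span} is dense in $\RR^N$, so it equals $\RR^N$.

It remains to redo the last step of Lemma~\ref{lem:pyramid}, that is, to show that $C_l$ is connected whenever the set $P$ of \eqref{eq:P} is connected. Let $P_I$ be the set of points of $P$ at which all entries of $F$ lie in $I$.

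\medskip\noindent\underline{Step 1: $P_I$ is connected.}
Fix an interior point $c$ of the interval $I$, and let $J=c\ones_N\ones_{n_l}^T$. For $t\in(0,1]$, let $T_t$ act by
\[
F\mapsto J+t(F-J),\qquad W\mapsto W/t,\qquad b_{l+1}\mapsto b_{l+1}+(1-1/t)\,c\,W^T\ones_{n_l},
\]
and fix the rest of $y$. It preserves $FW+\ones_Nb_{l+1}^T$, so it maps $P$ into $P$. It also maps $P_I$ into $P_I$, and $T_1$ is the identity. For any path $\gamma$ in $P$, compactness gives an $\varepsilon\in(0,1]$ such that $T_\varepsilon\circ\gamma$ lies in $P_I$. In particular $P_I$ is non-empty. If the endpoints of $\gamma$ lie in $P_I$, then the maps $T_t$, $t\in[\varepsilon,1]$, join them inside $P_I$ to the endpoints of $T_\varepsilon\circ\gamma$. Thus any two points of $P_I$ are joined in $P_I$.

\medskip\noindent\underline{Step 2: $C_l$ is connected.}
The continuous map $((F,W,y),b)\mapsto(\tau(F)-\ones_Nb^T,b,W,y)$ sends $P_I\times\RR^{n_l}$ onto a connected subset of $C_l$. Any $(A,b,W,y)\in C_l$ is joined to this subset by changing $A$ so that $Z=A+\ones_Nb^T$ moves along the segment to $\tau(\sigma(Z))$. By monotonicity $\sigma$ is constant on this segment, so the path stays in $C_l$.
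\end{proof}

\section{Related Work}

The closest works are \citet{N19} and \citet{N21}, to which the conclusions about $\Phi$ in Theorems~\ref{thm:main}, \ref{thm:indep} and~\ref{thm:valleys} are due. We keep three of their ingredients, all proved again above. Lemmas~\ref{lem:move} and~\ref{lem:span} correspond to Lemmas~4.3 and~4.4 of \citet{N19}, and Step~2 in the proof of Theorem~\ref{thm:key} is the exchange of \citet{N21}. The latter paper also shows that width $N$ can fail for two-layer networks.

The proof in \citet{N21} is the simplest earlier one that we know. Besides these three ingredients, it imports from \citet{N19} a lemma that makes the first-layer features full rank (Lemma~5.2 there) and the theorem on independent data (Theorem~3.2). That theorem in turn needs a multilayer right inverse and an analysis of its fibers (Lemma~3.3), a rank repair for all weight matrices (Lemma~3.4), the connectivity theorem of \citet{EJ94}, and a final construction of paths from two points to a common one. The lecture notes of \citet{G20} take the same route. Our proof of Theorem~\ref{thm:main} uses none of these further steps. What is new is to state the exchange as a result on preimages of arbitrary connected sets, and to apply it to the shrinking layers in transposed form, with their features as free variables.

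Several other ideas have precedents. \citet{VBB19} free linearly dependent neurons in networks with one hidden layer, and \citet{K19} and \citet{S21} use spare neurons to permute hidden units. \citet{FB17} study the connectivity of sublevel sets for linear networks. \citet{TKB20} determine the components of the fibers of matrix multiplication, which covers Theorem~\ref{thm:key} when $g$ is the identity and $C$ is a point. \citet{NMH18} pull connected sets back through a pyramidal network in order to study decision regions. There the weights are fixed and have full rank, whereas in Lemma~\ref{lem:pyramid} they vary and may have any rank. \citet{PS21} lift paths of outputs layer by layer for sigmoid-type activations, and obtain descent paths from a dense set of starting points. The rescaling in Section~\ref{sec:ext} is close in spirit to their treatment of a bounded range. We are not aware of an earlier proof of Theorem~\ref{thm:ext}.

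\paragraph{Conclusion.}
The conditions $n_1>N$ and $n_l>n_{l+1}$ serve the same purpose: each provides a spare term in a sum of rank-one matrices. One spare term is enough to pull a connected set back through a layer, and doing this once for each hidden layer proves the theorem.

\paragraph{Open problem.}
\textit{Our argument compares each layer only with the next one. Does Theorem~\ref{thm:main} remain true if $n_2>\dots>n_L$ is weakened to $n_l>n_L$ for all $l\in[2,L-1]$?}

\end{document}
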